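# A Second Connectivity Threshold in the Networked Binary-Agent-Resource Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked binary-agent-resource game, agents copy the best strategy in their neighborhood. Existing theory predicts one critical link probability, above which each history is followed alternately by under-use and over-use of the resource. We prove that in a finite population, further links can destroy this high-connectivity state. We take $N$ agents on a classical random graph with link probability $p$, resource level $\ell N$ with $1/2<\ell<1$, zero initial scores and a random initial history. The memory $m$ tends to infinity with $\log_2N\sim\nu2^{m-1}$. Let $H$ be the binary entropy. If $1-H(\ell)<\nu<1$, then with high probability the game follows the alternating pattern throughout its first $N$ turns only for $p$ in a window. The upper edge is sharp and lies at $p\sim\Lambda/(m\ln2)$, where $\Lambda$ is given by a variational formula. For $p$ above a constant times $1/m$, including $p=1$, not even one period of the pattern is completed in those turns. For $\nu>1$ there is no upper edge.

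## I. Introduction

Arthur's bar problem [1] and the minority game [2] describe populations that compete for a limited resource using a shared record of past outcomes. The binary-agent-resource (B-A-R) game [3] allows the resource level to be any fraction $\ell$ of the population. Gourley *et al.* [4] placed the agents on a random network with link probability $p$ and let each follow the best strategy that he can see. At high resource level and large $p$ they found an anti-persistent state, in which the outcome after a given history alternates between 1 and 0. The histories then follow an Eulerian trail on the de Bruijn graph [5,6].

The closest work to ours is that of Lo, Chan, Hui and Johnson [7]. They grouped tied strategies into ranks and counted the agents using each rank. This gave an estimate of a connectivity $p_c(m)$ above which the high-$p$ state is reached. Transitions without a network were analyzed in [8], and strict anti-persistence was proved in [9] for a minority game containing every combination of strategies. The threshold calculations in [4,7,8] replace the number of strategies in each rank by its mean. In that approximation the crowd that reverses the outcome can only grow with $p$, so the high-$p$ state, once reached, is never lost. It was nevertheless noticed in [4] that the trail becomes noisier as $m$ increases.

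Here we ask whether a population can be too well connected to sustain its high-connectivity state. It can. When strategies with a perfect score are absent, most agents copy one of about $1/p$ leading strategies. The attendance then fluctuates like a vote among $1/p$ individuals, however large $N$ is. This vote must come out correctly in about $2^m$ different situations, which becomes impossible when $p$ is of order $1/m$.

We prove this and determine the constant, in the limit $m\to\infty$ with $\log N$ proportional to $2^m$. For part of the parameter range we also show that the first failure is a violation of anti-persistence itself. The treatment of the top scores as a Poisson sample is an idea from the random energy model [10].

The paper is organized as follows. Section II defines the model. Section III collects the facts that we need about the ranking patterns in the high-$p$ state. Section IV gives the number of agents using a given strategy, and Sec. V treats rare fluctuations in the top ranks. The main theorem is stated and proved in Sec. VI. Section VII discusses its limits.

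## II. The networked B-A-R game

There are $P=2^m$ histories, namely the possible strings of the last $m$ outcomes. Each of $N$ agents holds $s$ strategies. The $M=sN$ strategies are independent, uniformly random maps $a_i$ from histories to $\{0,1\}$. Each pair of agents is linked independently with probability $p$. The strategies and links are fixed during the game.

At each turn, every agent uses a highest-scoring strategy among his own and those of his neighbors. He chooses uniformly among tied strategies, counted with multiplicity, and independently of all other choices. The *attendance* is the fraction of agents playing 1. The outcome is 1 if the attendance is at most $\ell$, and 0 otherwise. Agents whose action equals the outcome win. Scores start at zero. A strategy gains one point when it predicts the outcome and loses one otherwise.

Following [7], a turn is *even* or *odd* according to the number of earlier occurrences of the current history. In the high-$p$ state the population divides about equally at even turns, and a crowd over-uses the resource at odd turns. We therefore call a run **locked** if, during its first $N$ turns, every even turn has outcome 1 and every odd turn has outcome 0.

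Throughout, $s\ge1$ and $\ell\in(1/2,1)$ are fixed, and $m\to\infty$ with
$$
\frac{\log_2N}{P/2}\to\nu,\qquad \frac{\log_2(Np)}{P/2}\to\sigma,\qquad p\,m\ln2\to\tau, \tag{1}
$$
where $0<\sigma\le\nu<\infty$ and $0\le\tau\le\infty$. Note that $\tau>0$ implies $\sigma=\nu$. The initial history $\mu_0$ is any fixed string with $(1/2+o(1))m$ ones, which covers a uniformly random choice. We write *w.h.p.* for "with probability tending to one".

Put
$$I(q)=1-H(q)=1+q\log_2q+(1-q)\log_2(1-q).$$
Let $Q:[0,1]\to[1/2,1]$ be the inverse of $I$, and write $q_y=Q(\min(y,1))$. The letter $c$ denotes positive constants independent of $m$.

## III. Ranking patterns in the high-$p$ state

Let $x_\mu$ be the number of 1s minus the number of 0s that have followed the history $\mu$. In a locked run, $x$ is the indicator of the set $S$ of histories that have occurred an odd number of times. Put $\kappa=|S|$. Strategy $i$ has score $2B_i-\kappa$, where
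$$B_i=\sum_{\mu\in S}a_i(\mu)$$
will be called its *level*. Each level is one rank in the sense of [7].

The rule "1 at even turns, 0 at odd turns" defines a deterministic sequence of pairs $(S,\mu)$, where $\mu$ is the current history. We call these the *ideal states*. A state is odd if $\mu\in S$ and even otherwise. In an actual run, a *clean period* is a stretch of $2P$ turns in which each history occurs twice and $x\in\{0,1\}^P$ from beginning to end.

The ideal rule is a rotor walk, and the argument for Eq. (3) below is the usual least-action argument for such walks; see [11] for background.

**Lemma 1.**

1. *There are at most $2(m+1)P$ ideal states, and they end in a cycle of length $2P$.*
2. *All ideal states have $\kappa\le(1/2+o(1))P$. On the cycle, $\kappa=(1/2+o(1))P$ uniformly.*
3. *All but $o(P)$ integers in $[0,P/2]$ occur as $\kappa$ both in an even and in an odd ideal state.*
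4. *Any clean period of a run started from $\mu_0$ passes through all states of the cycle.*

*Proof.* Put $n=m+1$. The edges of the de Bruijn graph are the $n$-bit words $e$, leading from $e_1\cdots e_m$ to $e_2\cdots e_n$. Call an integer function $F$ on edges *admissible* if inflow equals outflow at every vertex and $x_\mu=F(\mu1)-F(\mu0)\in\{0,1\}$ for all $\mu$.

For admissible $F$, let $y_\mu=F(1\mu)-F(0\mu)$ and let $g_\mu$ be the flow through $\mu$. Grouping edges by tail and by head gives
$$2\sum_eF(e)^2=\sum_\mu(g_\mu^2+x_\mu^2)=\sum_\mu(g_\mu^2+y_\mu^2).$$
Conservation of flow makes $\sum_eF(e)(2e_i-1)$ independent of $i$, so $\sum x_\mu=\sum y_\mu$. Hence $\sum y_\mu(y_\mu-1)=0$, and each $y_\mu$ is 0 or 1. Since $y_\mu\equiv g_\mu\equiv x_\mu\pmod2$, we get $y=x$. Thus $F$ is invariant under rotation of words, and changing any 0 to 1 raises it by 0 or 1. Conversely, these two properties imply admissibility.

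Identify a word with its set of ones. Let $z$ be the number of ones in $\mu_0$, and put $R(e)=\max_Z|Z\cap e|$, where $Z$ runs over the rotations of $\mu_00$. Then $R$ is admissible, and every admissible $F$ satisfies
$$F\ge F(\mu_00)-z+R. \tag{2}$$

Suppose the walk is at $\mu_0$ and its edge counts form an admissible $G$ with $G(\mu_00)=G(\mu_01)=k$. Call the ideal walk up to its second return to $\mu_0$ an *excursion*. We claim that it changes the counts to
$$G'=\max(G,\;k+1-z+R). \tag{3}$$
The function $G'$ is admissible and equals $k+1$ on both edges leaving $\mu_0$. Both $G'$ and the running counts split the outflow of a vertex into halves, rounded up on the 1-edge. There are only two exits from $\mu_0$, and every other exit follows an entry. By induction the counts never exceed $G'$, so the excursion ends. The final counts are admissible, and (2) gives the reverse inequality. This proves (3). By (2) we also have $G'\le G+1$, so an excursion repeats no edge.

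Starting from zero, the counts after $k$ excursions are $f_k=(k-z+R)_+$. For $k\ge z$ each further excursion uses every edge once, which proves part 1. A clean period uses every edge once and restores $x$, so its ideal continuation is periodic. It visits $\mu_0$ with $x_{\mu_0}=0$, and the counts are then admissible. Iterating (3) shows that its continuation reaches the same cycle, which proves part 4.

For part 2, write $\kappa(F)=\sum_\mu x_\mu$. By rotation invariance, $n\kappa(R)$ counts the edges of the $n$-cube along which $R$ changes. At a word $e$, at most $R(e)$ single-bit changes lower $R$, and at least $z-R(e)$ raise it. Averaging over uniform $e$ gives
$$2P(z-\mathbb ER)\le n\kappa(R)\le2P\,\mathbb ER.$$
Put $\Delta=2\sqrt{m\ln m}$. By Hoeffding's inequality [12], $|R-z/2|\le\Delta$ outside a fraction $O(m^{-7})$ of the words. Hence $\kappa(R)=(1/2+o(1))P$. Also $\kappa(f_k)\le\kappa(R)$.

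During any part of an excursion, $\kappa$ changes by $\sum(2e_n-1)$, summed over the edges used. This differs by at most $2n$ from $\sum(2|e|/n-1)$. The edges are distinct, so the latter sum is at most $2P/\sqrt n$ in absolute value. Part 2 follows.

For part 3, note that $\kappa$ starts at zero, rises by one at even turns and falls by one at odd turns. This settles the even case. For the odd case take $k=\lceil z/2+\Delta\rceil$. Outside the exceptional words, $f_k=k-z+R\le2\Delta+1$. In particular $\kappa(f_k)=(1/2+o(1))P$. Everywhere, $f_k\le k$.

Suppose a positive value below $\kappa(f_k)$ is never left downward. Consider the $n$ outcomes centered on the step that first reaches it, coded as $\pm1$. Their partial sums, read away from the center in either direction, are nonnegative. By the ballot theorem only a fraction $O(1/m)$ of words has this property. The number of such values is therefore
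$$O(P\Delta/m)+O(Pm^{-6})+O(m)=o(P),$$
where the last term accounts for the two ends of the walk. ∎

## IV. Number of agents using a given strategy

Fix an ideal state and condition on the strategies. Consider an observer who has no strategies of his own and is linked to each agent with probability $p$. Let $\omega_i$ be the probability that he uses strategy $i$. These *weights* depend only on the levels, and they sum to $1-(1-p)^N=1-o(1)$. Define
$$\bar A=\sum_i\omega_i\,a_i(\mu).$$

The quantity $\bar A$ determines the attendance. To see this, break ties by random priorities and order the agents by their best strategies. The $k$th agent uses one of his own strategies with probability $(1-p)^{k-1}$. Otherwise he acts as an observer with the same links to the others would. The expected attendance thus differs from $\bar A$ by at most $1/(Np)$.

Each link affects the actions of only two agents. We use the following bound [13]: if $N$ indicators are functions of independent variables, each of which affects at most two of them, then their average deviates from its mean by $\epsilon$ with probability at most $2e^{-\epsilon^2N}$. Taking $\epsilon=N^{-1/4}$ and a union bound, we obtain w.h.p.
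$$\text{attendance}=\bar A+o(1), \tag{4}$$
uniformly over the first $N$ turns, whenever the game is in an ideal state.

We need three facts about the weights. First, if $n_i$ strategies have level at least $B_i$, then
$$\omega_i\le\min(p,\;s/n_i). \tag{5}$$
Indeed, these strategies have $k\ge n_i/s$ owners. If $X$ is binomial with parameters $k-1$ and $p$, then $\omega_i\le p\,\mathbb E(1+X)^{-1}\le\min(p,1/k)$.

Second, suppose that a level contains $n'$ strategies, that $n''$ lie above it, and that all of these have different owners. The $n'$ strategies then share equally the weight
$$(1-p)^{n''}-(1-p)^{n''+n'}. \tag{6}$$
This is the counting rule of [4,7], with actual numbers in place of means.

Third, given all levels, the entries $a_i(\mu)$ are independent. Their means are $1/2$ in an even state and $B_i/\kappa$ in an odd state. Take any set of strategies determined by the levels, with weights at most $\omega^*$. By Hoeffding's inequality, its contribution to $\bar A$ deviates from its conditional mean by more than $\epsilon$ with probability at most
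$$2\exp(-2\epsilon^2/\omega^*). \tag{7}$$

**Lemma 2.** *W.h.p., the mean of $\bar A$ given the levels is $1/2-o(1)$ in all even ideal states and at least $q_\sigma-o(1)$ in all odd ones. In each odd state of the cycle it tends to $q_\sigma$ in probability, uniformly in the state. If $\sigma>1$, then w.h.p. all weights in all ideal states are at most $2^{-cP}$.*

*Proof.* The even case is immediate. For fixed $q\in(1/2,1]$, the number of strategies with $B_i\ge q\kappa$ is binomial with mean $M2^{-\kappa I(q)+o(P)}$, uniformly in $\kappa\le P$.

If $I(q)<\sigma$, Lemma 1 and the Chernoff bound show that w.h.p. this number exceeds $2^{cP}/p$ in every ideal state. Lower levels then have total weight $o(1)$, which gives the lower bound. If $\sigma>1$ we may take $q=1$ and apply (5).

If $I(q)>\sigma$ and the state is on the cycle, the expected weight of these strategies is at most $pM2^{-\kappa I(q)+o(P)}\to0$. This gives the matching upper bound. ∎

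## V. Fluctuations in the top ranks

Lemma 2 describes a typical turn, but locking depends on the worst turn. In Secs. V A–C we assume $I(\ell)<\nu<1$, so that $\ell<q_\nu<1$.

### A. Cost of a profile

We measure the numbers of strategies in the top levels in units of $1/p$. A *profile* consists of a type (even or odd), numbers $q\in[q_\nu,1]$ and $b\ge0$, and numbers $u_j^0,u_j^1\ge0$ for $j=0,1,\dots$, of which finitely many are nonzero. Here $u_j^a$ represents the strategies with action $a$ that lie $j$ levels above a base level.

Put $r=(1-q)/q$. Put $\theta=1/2$ for the even type and $\theta=q$ for the odd type. The reference values are
$$v_j=b(1-r)r^j,\qquad v_j^1=\theta v_j,\qquad v_j^0=(1-\theta)v_j,$$
with $0^0=1$. Let $\phi(u,v)=u\ln(u/v)-u+v$, where $\phi(0,v)=v$ and $\phi(u,0)=\infty$ for $u>0$. Write
$$u_j=u_j^0+u_j^1,\quad \alpha_j=u_j^1/u_j,\quad U_j=\sum_{i\ge j}u_i,\quad W_j=e^{-U_{j+1}}-e^{-U_j}.$$
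Empty levels are omitted from sums that involve division by $u_j$. The *cost* and *attendance* of the profile are
$$\mathcal C=\sum_{j,a}\phi(u_j^a,v_j^a),\qquad \mathcal A=\sum_jW_j\alpha_j+\theta e^{-U_0}.$$
Taking infima over profiles of the indicated type, define
$$\Lambda_{\rm even}=\inf_{\mathcal A\ge\ell}\mathcal C,\qquad \Lambda_{\rm odd}=\inf_{\mathcal A\le\ell}\mathcal C,\qquad \Lambda=\min(\Lambda_{\rm even},\Lambda_{\rm odd}). \tag{8}$$
These constants depend only on $\ell$ and $\nu$.

**Lemma 3.** *Both constants are finite and continuous in $\ell\in(1/2,q_\nu)$, and*
$$\Lambda_{\rm even}\ge4(\ell-\tfrac12)^2,\qquad 4(q_\nu-\ell)^2\le\Lambda_{\rm odd}\le\frac{2.51\,(q_\nu-\ell)^2}{q_\nu(1-q_\nu)}. \tag{9}$$
*The ratio of each constant to its lower bound tends to one as $\nu\to0$.*

*Proof.* Let $D$ be the binary relative entropy in natural units. Then
$$\mathcal C=\sum_j\phi(u_j,v_j)+\sum_ju_jD(\alpha_j\|\theta)\ge2\sum_ju_j(\alpha_j-\theta)^2. \tag{10}$$
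By Cauchy–Schwarz,
$$\Sigma:=\sum_jW_j^2/u_j\le\int_0^\infty e^{-2y}\,dy=\tfrac12.$$
Since $\mathcal A-\theta=\sum W_j(\alpha_j-\theta)$, a second use of Cauchy–Schwarz gives $\mathcal C\ge4(\mathcal A-\theta)^2$. This proves the lower bounds.

For the upper bounds take $q=q_\nu$, put $u_j=v_j$ for $j<J$ and $u_j=0$ otherwise, and let $J\to\infty$.

- For the even type, $\alpha_j=1$ and large $b$ show finiteness.
- For the odd type, take $b=1$ and $\alpha_j=q-(q-\ell)/(1-e^{-U_0})$. The inequality $D(\alpha\|q)\le(\alpha-q)^2/[q(1-q)]$ gives (9).
- For the last assertion, take $\alpha_j=\theta+(\ell-\theta)W_j/(u_j\Sigma)$, so that $\mathcal A=\ell$. As $\nu\to0$ we have $r\to1$ and $\Sigma\to(1-e^{-2b})/2$. The cost is $(2+o(1))(\ell-\theta)^2/\Sigma$. Now let $b\to\infty$.

For continuity, consider a profile with $\mathcal C\le K$, $|\mathcal A-\theta|\ge4\delta$ and $2\delta\le\mathcal A\le1-2\delta$. It suffices to move $\mathcal A$ by at least $c\eta$ in either direction at extra cost $O(\eta)$, for $0<\eta\le1$. Constants here may depend on $K,\delta,\nu$.

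Let $j$ be the largest index with $U_j\ge\delta$. It exists because $|\mathcal A-\theta|\le U_0$. Subadditivity of $\phi$ gives $\phi(U_j,br^j)\le K$, so $v_j$ is bounded below. Since $W_i\le u_i$, Eq. (10) and convexity give $D(\mathcal A\|\theta)\le K$. Thus $\theta$ is bounded away from 1, and both $v_j^0$ and $v_j^1$ are bounded below. Moreover,
$$4\delta\le|\mathcal A-\theta|\le\delta+\sqrt{K/(2u_j)}+e^{-u_j},$$
so $u_j\le K'$ for a constant $K'$. Adding $\eta$ to $u_j^a$ therefore costs at most $O(\eta)$.

To find its effect, draw a Poisson sample with intensities $u_i^{a'}$. Then $\mathcal A$ is the probability that a uniformly chosen point of the highest occupied level has action 1. A coin of bias $\theta$ is used if the sample is empty. Breaking ties by random priorities, we see that added points can only switch the result to $a$.

With probability at least $\delta/2$, the old result differs from $a$, no point lies above level $j$, and at most $2K'/\delta$ points lie on it. An added point then wins with probability at least $(1-e^{-\eta})/(1+2K'/\delta)$. This is the required change. ∎

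We use two elementary facts below. Consider a bounded number of disjoint classes of strategies whose counts have means $\bar n_k=O(m)$. By the multinomial formula and Stirling's formula, prescribed counts $n_k=O(m)$ have probability
$$(1+o(1))\prod_k\frac{e^{-\bar n_k}\bar n_k^{\,n_k}}{n_k!}=\exp\Big[-\sum_k\phi(n_k,\bar n_k)+O(\ln m)\Big]. \tag{11}$$
Also, the strategies in these classes have different owners except with probability $O(m^2/N)$. This is smaller than any power of $1/P$, so (6) may be used for them.

### B. Costly profiles do not occur

**Lemma 4.** *If $0<\tau<\Lambda_{\rm even}$, there is $\epsilon>0$ such that w.h.p. $\bar A<\ell-\epsilon$ in every even ideal state. If $0<\tau<\Lambda_{\rm odd}$, there is $\epsilon>0$ such that w.h.p. $\bar A>\ell+\epsilon$ in every odd ideal state.*

*Proof.* Call a state *bad* if it violates the stated inequality. By Lemma 3, choose $\epsilon$ so that the relevant infimum in (8) exceeds $\tau+2\epsilon$ even when its constraint is relaxed by $4\epsilon$. Note that $e^{-1/p}=P^{-1/\tau+o(1)}$.

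Let $\beta$ be a large constant. In a given state, let $h\le\kappa+1$ be the least integer for which the mean number of strategies of level at least $h$ is at most $\beta/p$. Call these strategies *leaders*.

Either $h=\kappa+1$ and there are no leaders, or $h>\kappa/2$ and $\kappa I(h/\kappa)\ge\log_2M-O(m)$. In the second case $\kappa\to\infty$, and Lemma 1 gives $h/\kappa\ge q_\nu-o(1)$. The mean counts at levels $h+j+1$ and $h+j$ have ratio
$$\frac{\kappa-h-j}{h+j+1}\le\frac{1-q_\nu}{q_\nu}+o(1)<1. \tag{12}$$

Choose $\beta$ and then $J$ large. Each of the following holds except with probability $O(P^{-2})$.

1. There are at most $3\beta/p$ leaders, and at least $\beta/(2p)$ strategies have level at least $h-1$.
2. At most $\epsilon/p$ strategies have level at least $h+J$.
3. The contribution of the non-leaders to $\bar A$ is within $\epsilon$ of its conditional mean.

The first two statements are Chernoff bounds, using (12). The third follows from (7), since statement 1 and (5) bound the weight of each non-leader by $2sp/\beta$. We also require $e^{-\beta/(2s)}\le\epsilon$ and $\beta[(1-q_\nu)/q_\nu]^J\le\epsilon$. Levels below $h-1$ then have total weight at most $\epsilon$.

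We claim that, for large $m$, each state is bad and satisfies 1–3 with probability at most $e^{-(\tau+\epsilon)/p}$. Suppose this fails along a sequence of states. Let $n_j^a$ count the strategies of level $h+j$ and action $a$, for $j<J$. There are only $m^{O(1)}$ possible count vectors. Hence some vector compatible with this event has probability at least $e^{-(\tau+\epsilon+o(1))/p}$.

Pass to a subsequence on which $pn_j^a\to u_j^a$, $(h-1)/\kappa\to q$, and $p$ times the mean number of leaders tends to $b$. When $h=\kappa+1$, take $q=1$. By (12), the mean counts multiplied by $p$ tend to $v_j^a$. Put $u_j^a=0$ for $j\ge J$. Equation (11) and lower semicontinuity of $\phi$ give
$$\mathcal C\le\tau+\epsilon+br^J\le\tau+2\epsilon.$$

By (6), $\bar A$ is within $3\epsilon+o(1)$ of $\mathcal A$. The three errors come from the levels at least $h+J$, from statement 3, and from the levels below $h-1$. The profile therefore satisfies the relaxed constraint, contrary to the choice of $\epsilon$.

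This proves the claim. A union bound over the $P^{1+o(1)}$ ideal states finishes the proof. ∎

### C. Cheap profiles do occur

**Lemma 5.** *If $\Lambda_{\rm even}<\tau<\infty$, there is $\epsilon>0$ such that w.h.p. some even ideal state has $\bar A>\ell+\epsilon$. If $\Lambda_{\rm odd}<\tau<\infty$, there is $\epsilon>0$ such that w.h.p. some odd ideal state has $\bar A<\ell-\epsilon$.*

*Proof.* By Lemma 3 there is a profile of the given type with $\mathcal C<\tau$ that satisfies its constraint strictly. Necessarily $b>0$. Its cost is continuous in $q$ at the given value, so we may perturb it to have $q_\nu<q<1$. Fix this profile and let $\epsilon$ be small.

*Choice of states.* Levels are integers, so only some values of $\kappa$ have a base level with the required mean count. Put $\kappa_0=\nu P/(2I(q))$, which is below $P/2$ by a constant factor. Define $T$ and $\zeta$ by
$$pM2^{-T}=b(1-r)\sqrt{2\pi\kappa_0q(1-q)},\qquad \zeta(\kappa)=\kappa\,Q(T/\kappa).$$
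Then $T\sim\nu P/2$. On the interval $[(1-\epsilon)\kappa_0,\kappa_0]$,
$$\zeta''(\kappa)=T^2Q''(T/\kappa)/\kappa^3$$
is negative and of exact order $1/P$.

Van der Corput's estimate [14] states that if $|\psi''|\asymp\lambda$ on an interval of length $X$, then the sum of $e^{2\pi i\psi}$ over its integers is $O(X\lambda^{1/2}+\lambda^{-1/2})$. For $\psi=k\zeta$ with a fixed integer $k\ne0$, this is $O(\sqrt P)$. By Weyl's criterion, at least $cP$ integers $\kappa$ in our interval have $\zeta(\kappa)$ within $\epsilon$ of an integer $h$.

By Lemma 1(3), we can select $cP/m^2$ ideal states of the required type with such values of $\kappa$, any two differing by at least $m^2$. In each selected state, call the strategies of level at least $h$ the leaders. Stirling's formula shows that the mean counts, multiplied by $p$, are $(1+O(\epsilon))v_j^a$ in the finitely many classes with $u_j^a>0$. The mean number of leaders is $(1+O(\epsilon))b/p$.

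For a selected state $t$, let $E_t$ be the event that the counts are exactly $\lfloor u_j^a/p\rfloor$ for all $j$ and $a$. By (11),
$$\Pr(E_t)\ge P^{-(\mathcal C+O(\epsilon))/\tau-o(1)}\ge P^{-1+c}.$$
Hence $\sum_t\Pr(E_t)\to\infty$.

*Different states have different leaders.* Take two selected states, with sets $S,S'$ and sizes $\kappa<\kappa'$. Put $d=|S'\setminus S|$ and $d_0=|S\setminus S'|$, so that $d=d_0+\kappa'-\kappa\ge m^2$.

Condition a strategy to have level $B'=h'+j$ on $S'$, where $j\ge0$. Its level on $S$ is $B=B'-Y+Y_0$. Here $Y$ is hypergeometric with $d$ draws, and $Y_0$ is binomial with parameters $d_0$ and $1/2$. Therefore
$$h-\mathbb EB\ge\kappa\big[Q(T/\kappa)-Q(T/\kappa')\big]+\Big(\frac{B'}{\kappa'}-\frac12\Big)d_0-j-2\ge c_1d-j-2$$
for a constant $c_1>0$.

For $j\le c_1d/2$, Hoeffding's inequalities for sampling with and without replacement [12] give $\Pr(B\ge h)\le e^{-cd}$. The mean counts decay geometrically in $j$, so larger $j$ account for a fraction at most $e^{-cd}$ of the mean number of leaders. The expected number of strategies that lead in both states is thus at most $e^{-cm^2}$.

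*Second moment.* When there is no common leader, $E_t\cap E_{t'}$ prescribes counts in disjoint classes. Each occupied class has mean at most its original mean, and the total mean is reduced by only $o(1)$. The product formula in (11) gives
$$\Pr(E_t\cap E_{t'})\le(1+o(1))\Pr(E_t)\Pr(E_{t'})+e^{-cm^2}.$$
By Chebyshev's inequality, w.h.p. at least $\frac12\sum_t\Pr(E_t)$ of the events occur.

*The remaining strategies.* Condition on all levels and on the leaders' actions in state $t$. The non-leaders' actions remain independent. Their means are $1/2$ in the even case and at most $h/\kappa=q+O(\epsilon)$ in the odd case. By (5) and (7), their contribution deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2/p}=o(1)$.

By Markov's inequality, w.h.p. some $E_t$ occurs without such a deviation. In that state (6) gives $\bar A\ge\mathcal A-O(\epsilon)$ in the even case and $\bar A\le\mathcal A+O(\epsilon)$ in the odd case. For small $\epsilon$ this proves the lemma. ∎

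### D. Dense networks

For larger $p$ a failure can be found on the cycle itself, and at an odd turn.

**Lemma 6.** *Let $0<\nu<1$. There is $K=K(\nu,s)$ such that, if $p\ge K/m$, then w.h.p. some odd state of the cycle has $\bar A\le1/2$.*

*Proof.* Fix a late turn of the ideal sequence. By Lemma 1, at least $P/3$ histories have $x_\mu=0$ at that turn. The last occurrence of each was an odd turn. List these histories as $\mu_1,\mu_2,\dots$, from the latest last occurrence to the earliest. Let $(S_k,\mu_k)$ be the corresponding states. Then $S_k$ contains no $\mu_{k'}$ with $k'>k$.

Reveal the entries of all strategies at the unlisted histories, and then at $\mu_1,\mu_2,\dots$ in order. The levels $B_i'$ computed on $S_k\setminus\{\mu_k\}$ are known before the entries at $\mu_k$ are revealed.

For a given $k$, let $\bar n(h)$ be the unconditional mean number of strategies with $B_i'\ge h$. Let $h$ be the largest integer with $\bar n(h)\ge\delta m$. Since $h/|S_k|\to q_\nu<1$, we have $\bar n(h-1)\le K_1\bar n(h+1)$ for a constant $K_1(\nu)$. Take $\delta=1/(4K_1)$.

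Call $k$ *good* if at least $\delta m/2$ strategies have $B_i'\ge h$ and at most $m/2$ have $B_i'\ge h-1$. Each $k$ is good with probability $1-o(1)$. Hence w.h.p. at least $P/6$ indices are good.

At a good index, with conditional probability at least $2^{-m/2}$, every strategy with $B_i'\ge h-1$ has $a_i(\mu_k)=0$. Every strategy with action 1 then has level at most $h-1$ on $S_k$. Consequently
$$\bar A\le(1-p)^{\delta m/(2s)}\le\tfrac12\qquad\text{if }pm\ge2s/\delta.$$
The probability that $P/6$ good indices pass without this happening is at most $(1-2^{-m/2})^{P/6}\to0$. ∎

## VI. Application: Range of connectivity for the high-$p$ state

**Theorem.** *Consider the game of Sec. II in the limit (1), and let $\Lambda_{\rm even}$, $\Lambda_{\rm odd}$ and $\Lambda$ be given by (8).*

**(a)** *If $\sigma<I(\ell)$, then w.h.p. the run is not locked.*

**(b)** *If $\sigma>I(\ell)$ and $\nu>1$, then w.h.p. the run is locked.*

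**(c)** *If $\sigma>I(\ell)$ and $\nu<1$, then $0<\Lambda<\infty$. The run is w.h.p. locked if $\tau<\Lambda$, and w.h.p. not locked if $\tau>\Lambda$.*

**(d)** *In the setting of (c), suppose that $\Lambda_{\rm odd}<\tau<\Lambda_{\rm even}$. Then w.h.p. the first failure violates anti-persistence: an odd turn repeats the outcome that last followed the same history.*

**(e)** *If $\nu<1$ and $p\ge K(\nu,s)/m$, then w.h.p. the first $N$ turns contain no clean period.*

*In the locked cases of (b) and (c), the mean success rate over the first $N$ turns tends in probability to $\frac14+\frac12(1-q_\sigma)$.*

*Proof.* By (4) and induction on the turn, the run is w.h.p. locked if $\bar A$ lies on the correct side of $\ell$, by a fixed margin, in every ideal state. Conversely, a locked run visits every ideal state, because $N\gg mP$. One state on the wrong side by a fixed margin therefore prevents locking.

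Part (e) follows from Lemma 6, Lemma 1(4) and (4). It also proves (a) and (c) when $\tau=\infty$, since then $\sigma=\nu<1$.

For (a) with $\tau<\infty$, we have $p\to0$. Lemma 2, (5) and (7) give $\bar A\to q_\sigma<\ell$ in probability in an odd state of the cycle.

In (b), either $\sigma>1$, or $\sigma<\nu$ and $\tau=0$. In both cases, and also in (c) with $\tau=0$, w.h.p. all weights are $o(1/m)$. The bound (7) is then smaller than any power of $1/P$. Since $1/2<\ell<q_\sigma$, Lemma 2 and a union bound show that the run is locked.

Part (c) with $0<\tau<\infty$ follows from Lemmas 3–5. In (d), Lemma 4 excludes a failure in any even ideal state, while Lemma 5 supplies one in an odd ideal state. The first failure is therefore an outcome 1 at an odd turn. The previous outcome after that history was also 1.

Finally, in the locked cases the weights tend to zero. By Lemma 2, (4) and (7), the attendance on the cycle tends in probability to $1/2$ at even turns and to $q_\sigma$ at odd turns, uniformly in the state. The winning fractions are $1/2$ and $1-q_\sigma$. Each kind of turn fills half of the cycle, and the transient is negligible. ∎

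For $I(\ell)<\nu<1$, the two edges of the window are thus
$$\log_2(Np_{\rm lower})\sim[1-H(\ell)]\,2^{m-1},\qquad p_{\rm upper}\sim\frac{\Lambda}{m\ln2}.$$
For small $\nu$, Lemma 3 gives the explicit form
$$\Lambda\sim4\min(\ell-\tfrac12,\;q_\nu-\ell)^2.$$

By (9), the interval in (d) is nonempty for every $\ell$ when $\nu$ is close enough to $I(\ell)$. For $\ell=0.9$, near the value simulated in [7], the window exists for $0.531\ldots<\nu<1$. The bounds (9) give $\Lambda_{\rm odd}<\Lambda_{\rm even}$ for $q_\nu\le0.975$, which covers this range up to $\nu=0.83$. In these populations, adding links first creates strict anti-persistence and then breaks it.

## VII. Discussion

The mean numbers of strategies in the ranks account for the onset of the high-$p$ state, but they cannot show its loss. The difference between $\nu>1$ and $\nu<1$ lies in the strategy ties emphasized in [7]. For $\nu>1$, exponentially many strategies share the perfect score, and tie-breaking spreads the agents over them even at $p=1$. For $\nu<1$, the highest occupied ranks on the cycle contain few strategies. Only the sparseness of the network then keeps the agents from copying the same few. The constant $\Lambda$ is the cost of the cheapest fluctuation of these ranks that reverses an outcome. It does not depend on $s$.

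The theorem has several limits. It is asymptotic and requires $N$ to be doubly exponential in $m$, so we make no quantitative claim about simulations with $N=101$. The boundary cases $\sigma=I(\ell)$, $\nu=1$ and $\tau=\Lambda$ are not treated.

We also have not solved the dynamics after the first failure. For $p$ between $\Lambda/(m\ln2)$ and $K/m$, we do not exclude a later return to the cycle. For $\tau>\Lambda_{\rm even}$, the first failure may be an outcome 0 at an even turn. That destroys the locked pattern but does not by itself violate anti-persistence. Whether a disordered but strictly anti-persistent run can survive in that range remains open.
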